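# When Solomonoff's Future Prediction Errors Vanish

Claude

*Autonomous unpublished manuscript*

**Abstract.** After observing a prefix of a sequence $\alpha$ from a computable distribution $\mu$, Solomonoff's predictor $M$ has a finite expected loss on the entire future. Chernov and Hutter asked for which $\alpha$ this future loss tends to zero. We give a complete answer, the same for every universal machine: it tends to zero if and only if $\alpha$ has $\mu$-density one in every $\Pi^0_2$ class that contains it. For atomless $\mu$ the answer is unchanged if $M$ is normalized or if errors are measured by the Hellinger distance. It follows that 3-randomness suffices, while for the fair coin 2-randomness is neither sufficient nor necessary. We also determine the size of the loss. On every Martin-Löf random sequence, at every time and for every horizon, it equals up to a constant factor the probability mass that $M$ assigns to no continuation. This quantity does not involve $\mu$.

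## 1 Introduction

A forecaster sees a sequence one letter at a time and announces probabilities for the next letter. Solomonoff [Sol64, Sol78] proved that a single predictor $M$ has finite expected total loss under every computable distribution $\mu$. A forecaster who has already seen a string $x$ needs to know how much loss is still to come. Chernov and Hutter [CH05, CHS07] bounded this future loss by a monotone conditional complexity of $\mu$ given $x$, plus the complexity of the randomness deficiency of $x$. Their bound has an additive constant, so it cannot show that the future loss becomes small. They asked on which sequences the future loss tends to zero, and proposed the random sequences as the natural candidate.

Martin-Löf randomness is known to be too weak, because even the next-letter predictions may fail to converge. Hutter and Muchnik [HM07] showed this for some universal semimeasure, and Lattimore and Hutter [LH15] for every universal mixture. Such counterexamples disappear at the level of 2-randomness, where an argument of Vovk [Vov87] makes the errors along the sequence summable.

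The question about the whole future is a pointwise form of the Blackwell–Dubins theorem [BD62]. For computable measures and bounded horizons, pointwise merging is studied in [HWZ25]. The closest precedent for the form of our answer is a theorem of Andrews, Cai, Diamondstone, Lempp and Miller, presented in [MNZ16]: all enumerable martingales converge along a Martin-Löf random sequence if and only if the sequence has density one in every effectively closed class containing it. Density in $\Pi^0_n$ classes is considered in [MNZ16, Section 7].

**What's new.** We solve the problem of Chernov and Hutter for all computable $\mu$ and all sequences $\alpha$, with no randomness assumption. The future loss vanishes along $\alpha$ exactly when

$$\mu(G\mid\alpha_{1:l})\to1\quad\text{for every }\Pi^0_2\text{ class }G\ni\alpha$$

(Theorem 5). In words, someone who knows $\mu$ must become confident of every true statement of the form "this verifiable event will recur forever". For atomless $\mu$, it follows that $n$-randomness guarantees vanishing future loss if and only if $n\ge3$.

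Since $M$ is only a semimeasure, one might hope that normalizing it would enlarge this class of sequences. For atomless $\mu$ it does not (Theorem 6). This is the hardest part of the paper.

We also give a two-sided bound on the loss (Theorem 1). On a random sequence, the loss up to any horizon is within a constant factor of the mass that $M$ loses before that horizon. The constant is controlled by the complexity bound of [CH05]. The same method shows that changing the universal machine changes the future loss by at most a constant *factor* (Theorem 3).

**Contents.** Sections 2 and 3 fix notation and define the losses. Section 4 contains the quantitative bounds. Section 5 states the characterization and proves it for $M$, and Section 6 compares it with the usual randomness notions. Section 7 treats the normalized predictor, and Section 8 lists what remains open.

## 2 Notation & Definitions

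For background on computability and randomness see [DH10].

**Strings and sequences.** The alphabet $\mathcal X\supseteq\{0,1\}$ is finite. The empty string is $\epsilon$, and $\ell(x)$ is the length of $x$. We write $x\preceq z$ if $x$ is a prefix of $z$, and then call $z$ a prolongation of $x$. For proper prefixes we write $x\prec z$. The set of infinite sequences beginning with $x$ is $[x]$.

**Asymptotic notation.** The signs $\stackrel{+}{\le}$ and $\stackrel{\times}{\le}$ denote inequality up to an additive and a multiplicative constant. These constants depend only on the reference machines and priors.

**(Semi)measures.** A semimeasure is a function $\rho:\mathcal X^*\to[0,1]$ with $\rho(x)\ge\sum_a\rho(xa)$. It is a measure if equality always holds and $\rho(\epsilon)=1$. We put $\rho(y|x)=\rho(xy)/\rho(x)$. For a measure $\rho$ and an event $A$, we put $\rho(A|x)=\rho(A\cap[x])/\rho(x)$. A function is *enumerable* if it can be computably approximated from below.

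Throughout, $\mu$ is a computable measure. As in [CH05], this includes decidability of $\{x:\mu(x)=0\}$. The sequence $\omega$ is sampled from $\mu$, and $\mathbf E$ and "a.s." refer to $\mu$. Whenever we condition $\mu$ on $x$ or divide by $\mu(x)$, we assume $\mu(x)>0$. The letter $\alpha$ denotes a sequence all of whose prefixes have positive measure. We call $\mu$ *atomless* if every single sequence has measure zero.

**Martingale convergence.** For a semimeasure $\rho$, the ratio $\rho(\omega_{1:t})/\mu(\omega_{1:t})$ is a nonnegative supermartingale, so it has a finite limit a.s. If $\rho$ is a finite measure, the limit is the density of its absolutely continuous part. In particular $\mu(A|\omega_{1:t})\to\mathbf 1_A(\omega)$ a.s. (Lévy's law).

**Envelopes.** If a function $g\ge0$ is bounded above by some semimeasure, put

$$\widehat g(y):=\sup_A\sum_{z\in A}g(z),$$

where $A$ ranges over the finite prefix-free sets of prolongations of $y$. Then $\widehat g$ is the least semimeasure above $g$ (the Snell envelope of optimal stopping). An enumeration of $g$ effectively gives one of $\widehat g$.

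**Complexities.** Let $\nu_1,\nu_2,\dots$ be the standard list of the enumerable semimeasures with $\nu_e(\epsilon)=1$. It is uniformly enumerable, and if the $e$-th program enumerates such a semimeasure, then $\nu_e$ is that semimeasure. Prefix complexity is denoted by $K$.

A twice prefix machine [CH05] has two one-way input tapes. We write $V(p,u)=e$ if $V$ halts with output $e$ after reading exactly $p$ and $u$. For a fixed optimal such machine,

$$K_*(\mu|x*):=\min\{\ell(p): V(p,u)=e\text{ for some }u\preceq x\text{ and some }e\text{ with }\nu_e=\mu\}.$$

One has $K_*(\mu|x*)\stackrel{+}{\le}K(\mu)$.

**$\Pi^0_2$ classes.** A $\Pi^0_2$ class is the intersection of a uniformly effective sequence of open sets. Equivalently, it is a set of the form

$$G_W:=\{\omega:\omega_{1:t}\in W\text{ for infinitely many }t\},$$

where $W$ is an enumerable set of strings. Given $W$, let $O_s$ be the event that $\omega_{1:t}\in W$ for some $t\ge s$. The *hitting probability* $\pi(y):=\mu(O_{\ell(y)}|y)$ is enumerable and equals 1 on $W$. For $\ell(y)\ge s$ we have $\mu(G_W|y)\le\pi(y)\le\mu(O_s|y)$. Since $G_W=\bigcap_sO_s$, Lévy's law gives

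$$\pi(\omega_{1:t})\to\mathbf 1_{G_W}(\omega)\quad\text{a.s.}\tag{1}$$

**Randomness.** "Random" means Martin-Löf random for $\mu$. A sequence is *$n$-random* if it is random relative to the iterated halting problem $0^{(n-1)}$. It is *weakly 2-random* if it lies in no $\mu$-null $\Pi^0_2$ class.

## 3 Setup

**Solomonoff prior.** We call an enumerable semimeasure $M$ a *universal mixture* if it has the following property.

> (U) For every enumerable semimeasure $\nu$ with $\nu(\epsilon)=1$, there is a rational $w>0$ such that $M-w\nu$ is an enumerable semimeasure.

Both usual definitions of Solomonoff's prior satisfy (U); compare [WSH13]. For a mixture of all enumerable semimeasures with weights $2^{-K(\nu)}$ this is immediate. For the output distribution of a universal monotone machine on fair coin flips, recall that $\nu$ is the output distribution of some monotone machine [ZL70]. The universal machine simulates it on the inputs beginning with some string $\sigma$, and we take $w=2^{-\ell(\sigma)}$.

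We fix an arbitrary universal mixture $M$. Like [LH15], we rely on this additive structure, which is stronger than domination.

**Missing mass.** For a semimeasure $\rho$ and $n\ge\ell(x)$, put

$$\Delta_n\rho(x):=\rho(x)-\sum_{z\succeq x,\ \ell(z)=n}\rho(z),\qquad L_n(x):=\frac{\Delta_nM(x)}{M(x)}.$$

For $n=\infty$ take the increasing limit. In the machine definition, $L_n(x)$ is the probability that fewer than $n$ letters are ever printed, given that the output begins with $x$. Missing mass has been studied for other purposes in [BHPS17, MEH16].

The operator $\Delta_n$ is linear, and it is nonnegative on semimeasures. Let $\nu$ be any enumerable semimeasure. Applying (U) after raising $\nu(\epsilon)$ to 1, we obtain $w\in(0,1)$ such that

$$M-w\nu\text{ is a semimeasure},\qquad M\ge w\nu,\qquad \Delta_nM\ge w\,\Delta_n\nu\ \text{ for all }n.\tag{2}$$

**Normalization.** The normalized predictor is the measure $\widetilde M$ with $\widetilde M(a|x)=M(xa)/\sum_bM(xb)$. It satisfies

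$$M(x)\le\widetilde M(x),\qquad M(y|x)\le\widetilde M(y|x).\tag{3}$$

**Future loss.** For a predictor $\rho$ and $l=\ell(x)<n$, put

$$D^\rho_n(x):=\mathbf E\Big[\ln\frac{\mu(\omega_{l+1:n}|x)}{\rho(\omega_{l+1:n}|x)}\,\Big|\,x\Big].$$

This is the expected sum of the KL divergences of the predictions at times $l+1,\dots,n$. It increases to a limit $D^\rho_\infty(x)$. We write $D_n$ for $D_n^M$; in [CH05] it is called $D_{l+1:n}$. The future Hellinger loss is

$$H^\rho(x):=\sum_{t>l}\mathbf E[h^\rho_t\mid x],\qquad h_t^\rho:=\sum_a\Big(\sqrt{\rho(a|\omega_{<t})}-\sqrt{\mu(a|\omega_{<t})}\Big)^2 .$$

These losses satisfy

$$H^{\widetilde M}\le D_\infty^{\widetilde M}\le D_\infty,\qquad \tfrac14H^{\widetilde M}\le H^M\le D_\infty.\tag{4}$$

The inequalities $H^\rho\le D^\rho_\infty$ follow from $-\ln r\ge2(1-\sqrt r)$, and $D_\infty^{\widetilde M}\le D_\infty$ follows from (3). Normalization moves the vector $(\sqrt{M(a|x)})_a$ to the nearest unit vector, so the triangle inequality gives $h_t^{\widetilde M}\le4h_t^M$.

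**Randomness deficiency.** Put $S(x):=M(x)/\mu(x)$ and $d_\mu(x):=\log_2S(x)$. By (2), $S\ge c_\mu$ for some $c_\mu>0$. A sequence is random if and only if $S$ is bounded along it.

Let $f$ be the a.s. limit of $S(\omega_{1:t})$. The variables $\ln S(\omega_{1:t})$ are bounded below and their exponentials have bounded means, so they are uniformly integrable. Therefore

$$D_\infty(x)=\ln S(x)-\mathbf E[\ln f\mid x].\tag{5}$$

## 4 Missing Mass Bounds

**The known bound.** Put

$$B:=K_*(\mu|x*)+K(\lceil d_\mu(x)\rceil)\ \ge 1.$$

Theorem 7 of [CH05, CHS07] states that for every computable $\mu$ and all $x,y$,

$$\log_2\frac{\mu(y|x)}{M(y|x)}\stackrel{+}{\le}B.\tag{6}$$

Thus $D_\infty(x)\stackrel{+}{\le}B\ln2$. The next theorem describes what happens below this bound.

**Theorem 1.** *For every computable measure $\mu$, every string $x$ and every horizon $n$ with $\ell(x)<n\le\infty$,*

$$L_n(x)\ \le\ D_n(x)\ \stackrel{\times}{\le}\ B\,2^B\,L_n(x).$$

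The idea is that a concave mean of $M$ and $\mu$ is again an enumerable semimeasure, and so is a component of $M$. This mean loses mass wherever $M$ and $\mu$ disagree, and by (2) $M$ loses mass there too.

*Proof.* It suffices to treat finite $n$. All expectations are conditional on $x$. Put $r:=S(\omega_{1:n})/S(x)$. Then $\mathbf E[r]\le1-L_n(x)$, so

$$D_n(x)=\mathbf E[-\ln r]\ge\mathbf E[1-r]\ge L_n(x)\ge0.$$

For the upper bound let $\phi(s,t):=st/(s+t)$, with $\phi(0,0)=0$. On $[0,\infty)^2$ this function is continuous, nondecreasing, concave and homogeneous of degree one, hence superadditive. So for integers $d$ the functions

$$\psi_{e,d}(z):=\phi\big(M(z),2^d\nu_e(z)\big)\le M(z)$$

are uniformly enumerable semimeasures.

For a semimeasure $\psi$ and a string $u$, define the semimeasure $\psi^u$ by $\psi^u(z)=\psi(z)$ if $z\succeq u$, $\psi^u(z)=\psi(u)$ if $z\prec u$, and $\psi^u(z)=0$ otherwise. Put

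$$\Psi:=\sum_{d\in\mathbb Z}2^{-K(d)}\sum_{p,u,e:\ V(p,u)=e}2^{-\ell(p)}\,\psi^u_{e,d}.$$

Let $\kappa(u)$ be the sum of $2^{-\ell(p)}$ over all $p$ for which $V(p,u)$ is defined. With a fixed infinite sequence on the second tape, the halting programs form a prefix-free set, and each determines the prefix $u$ that is read. So $\kappa$ sums to at most 1 over the prefixes of any sequence. Integrating this inequality against $\widetilde M$ gives $\sum_u\kappa(u)\widetilde M(u)\le1$. By (3), $\Psi(\epsilon)\le\sum_u\kappa(u)M(u)\le1$. Thus $\Psi$ is an enumerable semimeasure, and it does not depend on $\mu$ or $x$.

Take $d=\lceil d_\mu(x)\rceil$, take $p,u,e$ attaining $K_*(\mu|x*)$, and let $\psi=\psi_{e,d}$. Since $u\preceq x$, (2) gives

$$\Delta_n\psi(x)\le2^B\Delta_n\Psi(x)\stackrel{\times}{\le}2^B\Delta_nM(x).\tag{7}$$

Let $b:=2^d/S(x)\in[1,2)$. The function $\psi$ vanishes wherever $\mu$ does. By homogeneity and direct calculation,

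$$\frac{\Delta_n\psi(x)}{M(x)}=\mathbf E\big[\phi(1,b)-\phi(r,b)\big]=\frac{b^2}{(1+b)^2}\,\mathbf E\Big[1-r+\frac{(1-r)^2}{b+r}\Big].$$

Together with (7), this gives

$$\mathbf E[1-r]+\mathbf E\Big[\frac{(1-r)^2}{2+r}\Big]\stackrel{\times}{\le}2^BL_n(x),\tag{8}$$

where both terms on the left are nonnegative.

For all real $r>0$,

$$r-1-\ln r\ \stackrel{\times}{\le}\ \big(1+\max\{0,-\ln r\}\big)\frac{(1-r)^2}{2+r},$$

because the quotient of the two sides is continuous for $r\ne1$ and has finite limits at $0$, $1$ and $\infty$. By (6), our random variable satisfies $-\ln r\stackrel{+}{\le}B\ln2$. Since $D_n(x)=\mathbf E[1-r]+\mathbf E[r-1-\ln r]$, the theorem follows from (8). ∎

**Corollary 2.** *If $\alpha$ is random, there is a constant $C$ such that for all $l<n\le\infty$,*

$$L_n(\alpha_{1:l})\le D_n(\alpha_{1:l})\le C\,L_n(\alpha_{1:l}).$$

*Proof.* Along $\alpha$ the integer $\lceil d_\mu\rceil$ takes finitely many values, and $K_*(\mu|x*)\stackrel{+}{\le}K(\mu)$. So $B$ is bounded. ∎

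For $n=l+1$, the corollary says that the error of each single prediction has the order of $1-\sum_aM(a|x)$.

**The exponential factor.** The factor $2^B$ cannot be replaced by $2^{\gamma B}$ with $\gamma<1$. Let $x=0^l$, and let $\mu$ be concentrated on $0^l1^\infty$. Since $M(0^l)$ is bounded away from zero, $2^B=O(l\log^2l)$ and $\sum_lL_{l+1}(0^l)<\infty$. Hence $L_{l+1}(0^l)\le1/l$ infinitely often. On the other hand, $D_{l+1}(0^l)=-\ln M(1|0^l)\to\infty$.

**Change of machine.** Domination shows that the losses of two universal mixtures differ by at most an additive constant. This says nothing when the losses are small. The concave mean gives a multiplicative statement.

**Theorem 3.** *For any universal mixtures $M_1,M_2$ there is a constant $C$ such that $D^{M_2}_n(x)\le C\,D^{M_1}_n(x)$ for all $x$, all $n$, and all measures $\mu$, computable or not.*

*Proof.* We may take $n$ finite. Put $p_i(y):=M_i(y|x)$ for $\ell(y)=n-\ell(x)$, and $L:=1-\sum_yp_1(y)$. By (2), $M_1/M_2$ is bounded above and away from zero, and hence so is $p_1/p_2$. By the Cauchy–Schwarz inequality, $\sqrt{M_1M_2}$ is an enumerable semimeasure. Applying (2) for $M_1$ to this semimeasure and to $M_2$ gives

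$$\tfrac12\sum(\sqrt{p_1}-\sqrt{p_2})^2\le1-\sum\sqrt{p_1p_2}\stackrel{\times}{\le}L,\qquad1-\sum p_2\stackrel{\times}{\le}L.$$

As $p_1/p_2$ is bounded, it follows that

$$\sum\frac{p_1^2}{p_2}=\sum\frac{(p_1-p_2)^2}{p_2}+2\sum p_1-\sum p_2\le1+O(L).$$

By Jensen's inequality,

$$D_n^{M_2}(x)-2D_n^{M_1}(x)=\sum_y\mu(y|x)\ln\frac{p_1(y)^2}{p_2(y)\,\mu(y|x)}\le\ln\sum\frac{p_1^2}{p_2}\le O(L).$$

Finally $L\le D_n^{M_1}(x)$, since the proof of the lower bound in Theorem 1 did not use computability of $\mu$. ∎

## 5 Vanishing Loss and Density Points

**Definition 4.** A sequence $\alpha$ is a *$\Pi^0_2$-density point* of $\mu$ if $\mu(G|\alpha_{1:l})\to1$ for every $\Pi^0_2$ class $G$ that contains $\alpha$.

The definition mentions neither a predictor nor a universal machine.

**Theorem 5.** *For every universal mixture $M$, every computable measure $\mu$ and every $\alpha$, the following are equivalent:*

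- *(a) $D_\infty(\alpha_{1:l})\to0$ as $l\to\infty$;*
- *(b) $\alpha$ is a $\Pi^0_2$-density point of $\mu$;*
- *(c) $\alpha$ is random and $L_\infty(\alpha_{1:l})\to0$.*

**Theorem 6.** *If in addition $\mu$ is atomless, then each of the losses $D_\infty^{\widetilde M}$, $H^M$ and $H^{\widetilde M}$ tends to zero along $\alpha$ if and only if $\alpha$ is a $\Pi^0_2$-density point of $\mu$.*

*Note.* Suppose the conditional probabilities of $\mu$ are bounded away from zero. Then the squared error $\sum_a(\rho(a|x)-\mu(a|x))^2$ is within a constant factor of the Hellinger error. So Theorem 6 also covers Solomonoff's squared error for such $\mu$.

We prove Theorem 5 here and Theorem 6 in Section 7. Both proofs use the following criterion.

**Lemma 7.** *Let $\Lambda$ be a function on strings. Suppose that for every enumerable set $W$ there is $c>0$ such that*

$$\Lambda(x)\ge c\,\big(1-\mu(G_W|x)\big)\quad\text{for all }x\in W.\tag{9}$$

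*If $\Lambda(\alpha_{1:l})\to0$, then $\alpha$ is a $\Pi^0_2$-density point.*

*Proof.* Let $\alpha\in G_W$, and let $\pi$ be the hitting probability of $W$. The set

$$W':=\{ya:\pi(y)>\tfrac12,\ a\in\mathcal X\}$$

is enumerable. By (1), $G_{W'}$ and $G_W$ differ by a null set. So (9) for $W'$ gives $c>0$ such that

$$\pi(\alpha_{1:l})>\tfrac12\quad\Longrightarrow\quad\pi(\alpha_{1:l+1})\ge\mu(G_W|\alpha_{1:l+1})\ge1-\Lambda(\alpha_{1:l+1})/c.$$

For large $l$ the last expression exceeds $\frac12$. The premise holds for infinitely many $l$, because $\pi=1$ on $W$. By induction it holds for all large $l$. Therefore $\mu(G_W|\alpha_{1:l})\to1$. ∎

**Lemma 8.** *The function $\Lambda=D_\infty$ satisfies the hypothesis of Lemma 7.*

*Proof.* Put $G:=G_W$, and let $\nu$ be the envelope of $M\cdot\mathbf 1_W$. Then $\nu$ is an enumerable semimeasure, $\nu\le M$, and $\nu=M$ on $W$. Let $f_\nu\le f$ be the a.s. limit of $\nu/\mu$.

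For $\ell(y)\ge s$, (3) gives $\nu(y)\le\widetilde M(O_s\cap[y])$. So $f_\nu$ is at most the density of the absolutely continuous part of the measure $\widetilde M(O_s\cap\cdot\,)$. That density vanishes a.s. outside $O_s$. Since $s$ is arbitrary, $f_\nu\le f\,\mathbf 1_G$ a.s.

Take $w\in(0,1)$ from (2), and let $x\in W$. Fatou's lemma for the nonnegative supermartingale $(M-w\nu)/\mu$ gives

$$\mathbf E[f\,(1-w\mathbf 1_G)\mid x]\le\mathbf E[f-wf_\nu\mid x]\le(1-w)S(x).$$

By Jensen's inequality,

$$\mathbf E[\ln f\mid x]+\mu(G|x)\ln(1-w)\le\ln(1-w)+\ln S(x).$$

Using (5) and $-\ln(1-w)\ge w$, we get $D_\infty(x)\ge w\,(1-\mu(G|x))$. ∎

*Proof of Theorem 5.* Lemmas 7 and 8 give (a)⇒(b), and Corollary 2 gives (c)⇒(a). It remains to prove (b)⇒(c).

The sequences along which $S$ is unbounded form a null $\Pi^0_2$ class, and a density point lies in no such class. So $\alpha$ is random, and $s:=\limsup_lS(\alpha_{1:l})$ is finite and positive.

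Take a rational $q\in(0,s)$ and put $W:=\{z:S(z)>q\}$. This set is enumerable, and $\alpha\in G_W$. Almost surely $f\ge c_\mu$, and $f\ge q$ on $G_W$. By (5),

$$D_\infty(x)\le\ln S(x)-\mu(G_W|x)\ln q-\big(1-\mu(G_W|x)\big)\ln c_\mu .$$

By (b), $\limsup_lD_\infty(\alpha_{1:l})\le\ln(s/q)$. Letting $q\to s$ shows that $D_\infty(\alpha_{1:l})\to0$. Since $L_\infty\le D_\infty$, we obtain (c). ∎

## 6 Properties of Density Points

Standard arguments of computability theory now locate the class among the familiar randomness notions.

**Corollary 9.** *For every universal mixture and every computable $\mu$:*

1. *The future loss vanishes on every 3-random sequence.*
2. *If it vanishes on $\alpha$, then $\alpha$ is weakly 2-random. For atomless $\mu$, it vanishes on no limit-computable sequence.*
3. *For atomless $\mu$, there is a 2-random sequence on which it does not vanish. For the fair coin, the relativized halting probability $\Omega^{0'}$ is such a sequence.*
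4. *For the fair coin, it vanishes on some sequence that is not 2-random.*

*For atomless $\mu$, these statements hold for all four losses in (4).*

*Proof.* By Theorems 5 and 6, it suffices to prove the statements for $\Pi^0_2$-density points.

(1) We have $\mu(G_W|x)=\inf_s\mu(O_s|x)$, so for rational $q<1$ the relation $\mu(G_W|x)<q$ is enumerable relative to $0'$. The class

$$\{\omega\in G_W:\mu(G_W|\omega_{1:l})<q\text{ for infinitely many }l\}\tag{10}$$

is therefore $\Pi^0_2$ relative to $0'$. It is null by Lévy's law. The oracle $0''$ computes the measures of the open sets defining it, and so can cover it by a Martin-Löf test. Hence it contains no 3-random sequence.

(2) A null class has conditional measure zero. If $\alpha$ is limit-computable, then $\{\alpha\}$ is a $\Pi^0_2$ class.

(3) Let $G$ be the complement of an open set of measure at most $\frac12$ from a universal test relative to $0'$. Then $G$ is nonempty and closed, and it consists of 2-random sequences. It is the set of paths of a $0'$-computable tree, so it is a $\Pi^0_2$ class. Let $\alpha$ be its lexicographically least element.

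Put $\lambda_l(\omega):=\mu(\{\omega':\omega'<\omega\}\mid\omega_{1:l})$. Let $N_s$ be the set of sequences in the support of $\mu$ with $\lambda_l\le\frac12$ for all $l\ge s$. This set is effectively closed. Since $\mu$ is atomless, $\lambda_l$ is uniformly distributed on $[0,1]$ given $\omega_{1:l}$. So $\mu(N_s|x)\le\frac12$ whenever $\ell(x)\ge s$, and $N_s$ is null by Lévy's law. The random sequence $\alpha$ therefore lies in no $N_s$. Hence $\mu(G|\alpha_{1:l})\le1-\lambda_l(\alpha)<\frac12$ infinitely often.

For the fair coin, $\Omega^{0'}$ is 2-random and enumerable relative to $0'$. So $\{\omega:\omega\ge\Omega^{0'}\}$ is a $\Pi^0_2$ class. Its conditional measure is at most $\frac12$ just before each digit 1 of $\Omega^{0'}$.

(4) A sequence is *hyperimmune-free* if every function it computes is bounded by a computable function. There is a hyperimmune-free random sequence $\alpha$, and no 2-random sequence is hyperimmune-free [DH10].

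Let $\alpha$ lie in a $\Pi^0_2$ class $G=\bigcap_iU_i$. The stage at which $\alpha$ enters $U_i$ is computable from $\alpha$, so it has a computable bound. Stopping each enumeration at this bound gives an effectively closed class $C$ with $\alpha\in C\subseteq G$. A random sequence lies in no null effectively closed class, so $G$ is not null. Thus $\alpha$ is weakly 2-random.

The relation $\mu(C|x)<q$ is enumerable. So the class (10), formed with $C$ in place of $G_W$, is a null $\Pi^0_2$ class, and it does not contain $\alpha$. Therefore $\mu(G|\alpha_{1:l})\ge\mu(C|\alpha_{1:l})\to1$. ∎

**Realized versus expected errors.** The failure in part 3 is of a different kind from those in [HM07, LH15]. By the argument of [Vov87],

$$\sqrt{S(\omega_{1:l})}\,\exp\Big(\tfrac12\sum_{t\le l}h_t^M\Big)$$

is a supermartingale. It is computable from $0'$, so it is bounded along every 2-random sequence. As $S\ge c_\mu$, the errors $h_t^M$ actually made on such a sequence have a finite sum.

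On $\Omega^{0'}$, then, the predictions converge and the tail of the realized errors tends to zero. Nevertheless, the expected sum of the remaining errors exceeds a fixed positive constant infinitely often.

## 7 Proof of Theorem 6

By (4), Theorem 5 and Lemma 7, it suffices to prove the following.

**Lemma 10.** *Let $\mu$ be atomless and let $W$ be enumerable. There is $c>0$ such that $H^{\widetilde M}(x)\ge c\,(1-\mu(G_W|x))$ for all $x\in W$.*

The loss found in Lemma 8 might consist entirely of missing mass, which normalization gives back. However, when $\widetilde M$ is close to $\mu$, the ratio $S$ can fall but can hardly rise. We will force it to rise.

It is not enough to find a component of $M$ that places a bet, since the rest of the mixture might bet the other way. Our component therefore watches the rest of the mixture, and adds mass only where the rest exceeds a slowly descending threshold. When the rest crosses the threshold, it has fallen very little, while our component jumps up. Since $\alpha$ is not assumed to be random, we do this on all scales of $S$ at once.

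**Parameters.** Apply (U) to $\sum_{e\ge1}2^{-e}\nu_e$, and let $w_0\le1$ be the resulting weight. Given an index $e$, put

$$w:=w_02^{-e}\le\tfrac12,\qquad M':=M-w\nu_e,\qquad S':=M'/\mu.$$

Then $M'$ is a semimeasure, enumerable uniformly in $e$. We will construct an enumerable function $g\le M'$ uniformly in $e$, and then choose $e$ by the recursion theorem. Put

$$k:=\lceil60/w\rceil,\qquad\delta:=\frac1{600k},\qquad\eta:=\frac\delta{10},$$

$$\theta_{m,j}:=4^m\Big(16-\frac{15j}k\Big)\qquad(m\in\mathbb Z,\ 0\le j\le k).$$

The thresholds of scale $m$ descend from $4^{m+2}$ to $4^m$ in steps of at most $w4^m/4$.

**Nodes.** Since $\mu$ is atomless, compactness gives $\max_{\ell(z)=n}\mu(z)\to0$. So we can compute lengths $0<n_0<n_1<\cdots$ such that $\mu(z)\le\delta\mu(y)$ whenever $y\prec z$ have lengths $n_i$ and $n_{i+1}$.

A *node* is a string of positive measure whose length is some $n_i$. Its *children* are the nodes of length $n_{i+1}$ that prolong it, and its *phase* is $i\bmod(k+1)$. Nodes of phase 0 are *roots*. The *root of* a node $y$ is the longest root $v\preceq y$.

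Let $\pi$ be the hitting probability of $W$. We use the following terms.

- A node $y$ of phase $j$ is *$m$-high* if $S'(y)>\theta_{m,j}$, and *$m$-low* otherwise.
- A root $v$ is *$m$-calm* if it is $m$-low and $\pi(v)\le\eta$.
- A root $v$ is *$m$-active* if it has a prefix $x'\in W$ such that no root $v'$ with $x'\preceq v'\prec v$ is $m$-calm.

Being $m$-high and being $m$-active are enumerable properties. If $m'\ge m$, then $m$-low implies $m'$-low, and $m$-calm implies $m'$-calm.

**The component.** Consider a scale $m$ and a node $y$ of phase less than $k$. Once the root of $y$ is found to be $m$-active, enumerate the $m$-high children of $y$. When a new one appears, let $s$ be the total $\mu$-measure of the children of $y$ that have been $m$-marked so far. Wait until one of the inequalities $s<2\delta\mu(y)$ and $s>\delta\mu(y)$ is verified. In the first case, *$m$-mark* the new child.

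In the end, either all $m$-high children are marked, or the marked ones have measure greater than $\delta\mu(y)$. So for every such $y$ with an $m$-active root,

$$\delta\cdot\mu(m\text{-high children of }y)\ \le\ \mu(m\text{-marked children of }y)\ \le\ 3\delta\,\mu(y).\tag{11}$$

No other nodes are marked, so the upper bound holds for every node $y$. Put

$$g(z):=\mu(z)\cdot\max\{4^m:z\text{ is }m\text{-marked}\},$$

with $g(z)=0$ for unmarked strings. An $m$-marked node has $S'(z)>4^m$. So the maximum exists, $g$ is enumerable, and $g\le M'$.

By the recursion theorem there is an index $e$ such that $\nu_e=\widehat g$ on all nonempty strings. Fix this $e$ and put $T:=\widehat g/\mu$. On nonempty strings,

$$S=S'+wT,\qquad T\le S',\qquad S'\le S\le\tfrac32S'.\tag{12}$$

In particular $S'\ge\frac23c_\mu>0$.

**Claim 11.** *Let $x\in W$. Let $u\succeq x$ be a root with $\pi(u)\le\eta$, and suppose that $\pi(v)>\eta$ for all roots $v$ with $x\preceq v\prec u$. Then $H^{\widetilde M}(u)\ge\eta^3$.*

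The claim implies Lemma 10. For fixed $x$, these roots $u$ form a prefix-free set. By (1), almost every sequence in $[x]\setminus G_W$ passes through one of them. Hence

$$H^{\widetilde M}(x)\ge\sum_u\frac{\mu(u)}{\mu(x)}H^{\widetilde M}(u)\ge\eta^3\big(1-\mu(G_W|x)\big).$$

*Proof of the claim.* Suppose that $H^{\widetilde M}(u)<\eta^3$. Write $P:=\mu(\cdot|u)$ and $Q:=\widetilde M(\cdot|u)$ for the two conditional measures on $[u]$. All events below are subsets of $[u]$.

*Step 1: rises are unlikely.* For $t\ge\ell(u)$ put $Z_t:=Q([\omega_{1:t}])/P([\omega_{1:t}])$. Let $\tau$ be the first time with $|\sqrt{Z_t}-1|>\eta$, and let $\mathcal E:=\{\tau<\infty\}$. Under $P$, the process $Z_t$ is a supermartingale starting at 1, and

$$\mathbf E_P\big[\sqrt{Z_t}\mid\omega_{<t}\big]=\sqrt{Z_{t-1}}\,\big(1-\tfrac12h_t^{\widetilde M}\big).$$

Since $\sqrt{Z_{t-1}}\le2$ for $t\le\tau$, we get $\mathbf E_P\sqrt{Z_{\tau\wedge n}}\ge1-\eta^3$. Together with $\mathbf E_PZ_{\tau\wedge n}\le1$, this gives $\mathbf E_P(\sqrt{Z_{\tau\wedge n}}-1)^2\le2\eta^3$. By Markov's inequality, letting $n\to\infty$,

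$$P(\mathcal E)\le2\eta.\tag{13}$$

Call $(y,z)$ a *rise* if $u\preceq y\preceq z$ and $S(z)\ge(1+w/96)S(y)$. By (3), $S(z)/S(y)$ is at most the corresponding ratio of values of $Z$. Outside $\mathcal E$, that ratio is at most $(1+\eta)^2/(1-\eta)^2<1+w/96$. Therefore

$$(y,z)\text{ is a rise}\quad\Longrightarrow\quad[z]\subseteq\mathcal E.\tag{14}$$

*Step 2: two exceptional events.* Put $\mathcal F:=\mathcal E\cup(O_{\ell(u)}\cap[u])$. Since $\pi(u)\le\eta$, we have $P(\mathcal F)\le3\eta$.

The limit of $Z_t$ is the density of the part of $Q$ that is absolutely continuous with respect to $P$. So $Q(A)\ge(1-\eta)^2P(A)$ for every event $A$ disjoint from $\mathcal E$. In particular,

$$Q(\mathcal F)\le1-(1-\eta)^2(1-3\eta)\le5\eta.$$

Let $\mathcal F'$ be the event that $Q(\mathcal F|y)>1/200$ for some prefix $y\succeq u$. Summing over the minimal such $y$ gives $Q(\mathcal F')\le1000\eta$. Hence $P(\mathcal F'\setminus\mathcal E)\le2000\eta$, and

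$$P(\mathcal F\cup\mathcal F')\le2003\eta<\tfrac12.\tag{15}$$

Call a pair $(y,m)$ *critical* if the following hold:

- $y$ is an $m$-low node of phase less than $k$;
- the root $v$ of $y$ prolongs $u$ and is $m$-calm, and no root $v'$ with $u\preceq v'\prec v$ is $m$-calm;
- $Q(\mathcal F|y)\le1/200$.

In this case $v$ is $m$-active, with witness $x$. So (11) applies to $y$ and $m$.

*Step 3: if $(y,m)$ is critical and $z$ is an $m$-marked child of $y$, then $[z]\subseteq\mathcal E$.*

By (12), $S(y)\le24\cdot4^m$. We first show that $T(y)\le4^m/2$. Let $A$ be a finite prefix-free set of marked prolongations of $y$. For $z'\in A$, let $m'$ be the largest scale at which $z'$ is marked, so that $g(z')=4^{m'}\mu(z')$. Split $\sum_{z'\in A}g(z')$ into three parts.

(i) The nodes with $m'<m$ contribute at most $\frac14\,4^m\mu(y)$.

(ii) By $g\le M$ and (3), the nodes with $m'\ge m$ and $[z']\subseteq\mathcal F$ contribute at most

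$$M(y)\,Q(\mathcal F|y)\le\tfrac{24}{200}\,4^m\mu(y).$$

(iii) Let $z'$ be one of the remaining nodes. Then $z'\ne y$, because $y$ is $m'$-low. Also $m'\le m+2$. Otherwise $S(z')>64\cdot4^m$, so $(y,z')$ would be a rise, and (14) would give $[z']\subseteq\mathcal F$.

Moreover, the root $v'$ of $z'$ equals the root $v$ of $y$. To see this, suppose $v\prec v'$. The root $v'$ is $m'$-active, and $v$ is $m'$-calm. So the witness $x'\in W$ for $v'$ satisfies $v\prec x'\preceq v'$. This again gives $[z']\subseteq\mathcal F$, a contradiction.

Thus the remaining nodes belong to three scales and lie in at most $k$ generations of descendants of $y$. By the upper bound in (11), they contribute at most

$$(1+4+16)\,4^m\cdot3k\delta\,\mu(y)=\tfrac{63}{600}\,4^m\mu(y).$$

The three coefficients add up to less than $\frac12$, so $T(y)\le4^m/2$.

On the other hand, $T(z)\ge4^m$. Since $z$ is $m$-high and $y$ is $m$-low, $S'(z)\ge S'(y)-w4^m/4$. By (12),

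$$S(z)-S(y)\ \ge\ \frac{w4^m}2-\frac{w4^m}4\ \ge\ \frac w{96}\,S(y).$$

So $(y,z)$ is a rise, and $[z]\subseteq\mathcal E$ by (14).

*Step 4: almost every $\omega\notin\mathcal F\cup\mathcal F'$ passes through an $m$-high child of $y$ for some critical pair $(y,m)$.*

Such an $\omega$ is not in $G_W$. So almost surely $\pi$ tends to zero along it, and $S'$ tends to a finite positive limit $f'$. Choose $m$ with $4^{m+1}\le f'<4^{m+2}$. All sufficiently long roots on $\omega$ are $m$-calm. Let $v$ be the first $m$-calm root on $\omega$ with $v\succeq u$.

The next node of phase $k$ on $\omega$ is $m$-high. Otherwise $S\le\frac32\,4^m$ at that node, while later $S\ge S'>3\cdot4^m$. This would be a rise, contrary to $\omega\notin\mathcal E$.

Since $v$ is $m$-low, between $v$ and this node there is an $m$-low node $y$ whose child on $\omega$ is $m$-high. As $\omega\notin\mathcal F'$, the pair $(y,m)$ is critical.

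*Step 5: counting.* Let $\mathcal C$ be the set of nodes that occur in critical pairs. For $y\in\mathcal C$, let $m(y)$ be the least $m$ for which $(y,m)$ is critical. It exists because $S'(y)>0$. Let $I_y$ be the event of passing through an $m(y)$-high child of $y$, and $J_y$ the event of passing through an $m(y)$-marked child of $y$.

A node that is high at one scale is high at all smaller scales. So Step 4 and (15) give $P(\bigcup_{y\in\mathcal C}I_y)>\frac12$. Step 3 gives $J_y\subseteq\mathcal E$, and (11) gives $P(J_y)\ge\delta P(I_y)$.

Let $\mathcal C_0$ consist of those $y\in\mathcal C$ for which $[y]$ is not contained in any $J_{y'}$ with $y'\in\mathcal C$ and $y'\prec y$. The events $J_y$ with $y\in\mathcal C_0$ are pairwise disjoint. For $y\in\mathcal C\setminus\mathcal C_0$ we have $I_y\subseteq\mathcal E$. Using (13),

$$\tfrac12<P(\mathcal E)+\sum_{y\in\mathcal C_0}P(I_y)\le\Big(1+\frac1\delta\Big)P(\mathcal E)\le\frac{4\eta}\delta=\frac25 .$$

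This contradiction proves the claim, and with it Lemma 10 and Theorem 6. ∎

## 8 Discussion

**Conclusion.** The future loss of Solomonoff's predictor tends to zero exactly on the $\Pi^0_2$-density points of the true measure. For the fair coin this class lies strictly between the 3-random and the weakly 2-random sequences, and it is incomparable with the 2-random sequences. On any random sequence, whether or not the loss vanishes, it has the same order as the missing mass. So on random data, $M$'s expected remaining errors become small exactly when $M$ becomes confident that the data will never end.

**Other universal semimeasures.** Our proofs use property (U). They cover both definitions of Solomonoff's prior, but not every enumerable semimeasure that merely dominates all others. We do not know whether each of those also fails to have vanishing future loss on some 2-random sequence.

**More open problems.** Theorem 6 assumes that $\mu$ is atomless, and the normalized predictor remains to be treated for measures with atoms. We also have no analogue of Theorem 1 for $\widetilde M$. By (4), missing mass still gives an upper bound on its loss, but we do not know a matching lower bound at each individual string.
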